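# On the oracle complexity of conditional gradient methods for unbounded multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many gradient evaluations a conditional gradient method needs on an unbounded feasible region. The region is the sum of its recession cone and a compact convex set of diameter at most $D$. The objectives are convex, have $L$-Lipschitz gradients, and increase at rate at least $r>0$ along recession directions. Put $N=LD^2/\varepsilon$ and $\kappa=LD/r$. For strongly convex objectives with a fixed condition number $\chi\ge9$, large $N$, and a budget of $T\ge C_\chi N$ linear min-max subproblems, we prove that
$$\Theta\big(\log N+\min\{N,(\kappa^2/T)^{1/3}\}\big)$$
evaluations are necessary and sufficient for a deterministic method to find an $\varepsilon$-weak Pareto solution in all dimensions. Thus the two resources trade off against each other, which does not happen on compact regions. Without a lower bound on $r$, the plain conditional gradient method is optimal, even among randomized methods. For merely convex objectives the lower bounds persist, and we give an upper bound that matches them only in part of the range.

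## 1. Introduction

We consider the multiobjective optimization problem
$$\min\ F(x)\quad\text{s.t.}\quad x\in\Omega,\tag{1}$$
where $F=(F_1,\dots,F_m)$ has smooth convex components and $\Omega\subset\mathbb R^n$ is closed and convex. Conditional gradient methods use two operations: evaluating $F$ with its Jacobian, and minimizing a maximum of affine functions over $\Omega$. The method for compact $\Omega$ is analyzed in [1]. Ferreira and Sosa [4], for $m=1$, and Chen, Zhao, Tang and Yang [2], for general $m$, replaced compactness by a condition on the recession cone $\Omega^\infty$ and its dual:

**(A1)** $\nabla F_i(x)\in\operatorname{int}(\Omega^\infty)^*$ for all $x\in\Omega$ and all $i$.

Under (A1), an $O(1/k)$ rate for convex problems is obtained in [2].

On a compact region of diameter $D$, order $N=LD^2/\varepsilon$ subproblems are unavoidable [7, 8], but far fewer evaluations suffice. The sliding method of Lan and Zhou [9] uses $O(N)$ subproblems and $O(\sqrt N)$ evaluations, or logarithmically many under strong convexity. It has a composite version covering maxima of smooth functions [16] and an adaptive version [14]. Other work on unbounded regions changes the subproblem, by splitting off a known subspace [17] or by intersecting $\Omega$ with a compact set [3, 6]. The lower bounds in [5, 7, 8] count subproblems over compact sets. These results leave open whether (A1) makes an unbounded problem as easy as a compact one.

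We show that it does not. Let $\Omega$ be the sum of $\Omega^\infty$ and a compact convex set of diameter at most $D$; every polyhedron has this form. Let (A1) hold with a uniform margin $r$, and put $\kappa=LD/r$. Write $G$ for the number of evaluations and $T$ for the number of subproblems.

- In high dimension, a deterministic method with $G<N/324$ needs $G^3(T+G)\ge c\kappa^2$, where $c>0$ is absolute. This holds for one quadratic objective with condition number at most $9$, even if unbounded subproblems return a ray. For randomized methods it holds with $T$ multiplied by the number of affine functions per subproblem. Letting $r\to0$, we see that under (A1) alone no dimension-free budget of subproblems improves on the method of [2] by more than a constant factor.
- For strongly convex objectives with fixed condition number, and any integer $K\in[1,N]$, a new algorithm achieves $G=O(K+\log N)$ and $T=O(N+\kappa^2/K^3)$. The trade-off is therefore sharp.
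- For merely convex objectives and $K\in[\sqrt N,N]$, the algorithm achieves $G=O(K)$ and $T=O(N+\kappa^2N/K^4)$. The last term exceeds the lower bound by the factor $N/K$. We do not close this gap.

The algorithm uses Nesterov's estimate sequences [11], averaged linear models [8] and sliding [9]. Its inner loop answers an unbounded subproblem with a perceptron step [12]. The main difficulty is to stop the errors of these steps from accumulating. The lower bounds apply the resisting oracle technique [10] to a new unbounded variant of the simplex example of [7, 8].

Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 constructs the worst-case examples and proves the characterization.

## 2. Preliminaries

Let $\langle m\rangle=\{1,\dots,m\}$ and let $\preceq$ be the componentwise order. Throughout,
$$\Omega=Q+\Omega^\infty,\qquad Q\text{ compact and convex},\qquad \operatorname{diam}Q\le D,\qquad x^0\in Q.$$
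Each $F_i:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and is $\nu$-strongly convex, with $\nu\ge0$. When $\nu>0$, put $\chi=L/\nu$. We use the following quantitative form of (A1).

**(A2)** There is $r>0$ such that, for all $x\in\Omega$ and $i\in\langle m\rangle$, the gradient $\nabla F_i(x)$ lies in the convex set
$$\mathcal M=\{g:\langle g,d\rangle\ge r\|d\|\text{ for all }d\in\Omega^\infty\}.$$

For compact $\Omega$, (A2) holds with every $r$. By convexity, (A2) gives $F(q)\preceq F(q+d)$ for $q\in Q$ and $d\in\Omega^\infty$.

A method knows $x^0,L,\nu,D,r$ and $\varepsilon$. It is not given $Q$ or $\Omega^\infty$, and it has two oracles.

- An *evaluation* returns $F(x)$ and the Jacobian $JF(x)$ at any $x\in\mathbb R^n$.
- A *subproblem* is given by affine functions $h_1,\dots,h_p$. Write $h=\max_ih_i$ and $h_\lambda=\sum_i\lambda_ih_i$. If $h$ has a minimizer on $\Omega$, the oracle returns one, say $u$, and a multiplier $\lambda$ in the unit simplex with $h(u)=\min_\Omega h_\lambda$. Otherwise it returns a *ray*, that is, a unit vector $b\in\Omega^\infty$ with $h^\infty(b):=\max_i\langle\nabla h_i,b\rangle\le0$.

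Such a ray exists by [13, Theorem 27.3]. A method must work for every valid choice of answers. Our algorithm uses $p=m$, whereas the lower bounds allow any $p$.

Accuracy is measured by the merit function [15]
$$\omega(x)=\sup_{u\in\Omega}\min_{i\in\langle m\rangle}\{F_i(x)-F_i(u)\},$$
which vanishes exactly at the weak Pareto solutions. An *$\varepsilon$-solution* is a point $x\in\Omega$ with $F(x)\preceq F(x^0)$ and $\omega(x)\le\varepsilon$. Put
$$\phi(x)=\max_{i\in\langle m\rangle}\{F_i(x)-F_i(x^0)\}.$$
Its minimum $\phi^*$ on $\Omega$ is attained at some $x^*\in Q$. Choosing an index that attains $\phi(u)$ shows that $\omega(x)\le\phi(x)-\phi^*$.

The following standard fact is proved by induction.

**Lemma 2.1.** *If $a_{k+1}\le(1-t_k)a_k+Ct_k^2/2$ with $C\geq0$ and $t_k=2/(k+2)$, then $a_k\le2C/(k+2)$ for $k\ge1$.*

## 3. The conditional gradient algorithm

We first record the performance of the CondG algorithm of [2] in this model. At $x$, it finds a minimizer $u$ and the minimum $\theta(x)$ of $\max_i\langle\nabla F_i(x),\cdot-x\rangle$ on $\Omega$. It moves to $x+t(u-x)$, where $t\in[0,1]$ minimizes $t\theta(x)+Lt^2\|u-x\|^2/2$.

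**Proposition 3.1.** *Assume (A2). A subproblem with all slopes in $\mathcal M$ has a solution, and all its solutions lie in $Q$. The CondG iterates satisfy $F(x^k)\preceq F(x^0)$ and $\omega(x^k)\le2LD^2/(k+2)$ for $k\ge1$.*

**Proof.** The first claim follows from $h(q+d)\ge h(q)+r\|d\|$. Hence the iterates stay in $Q$. For every $t\in[0,1]$, one step increases each $F_i$, and therefore $\omega$, by at most $t\theta(x^k)+Lt^2D^2/2$. Taking $t=0$ gives monotonicity. Convexity gives $\theta\le-\omega$, so Lemma 2.1 applies. ∎

To save evaluations we solve regularized models. Let $h_1,\dots,h_m$ have slopes in $\mathcal M$, and let $\pi$ be a quadratic with Hessian $\mu I$, $\mu>0$. Put $P=h+\pi$ and $P_\lambda=h_\lambda+\pi$, and let $\pi_w$ be the linearization of $\pi$ at $w$. The subproblems below may be unbounded.

**Inner procedure.** The input is $h,\pi$, a point $w^0$, and numbers $\eta>0$ and $\vartheta\in(0,1/8]$.

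- **Step 0.** Set $W=320$, $R=2(D+\|w^0-x^0\|)$, $\beta=\vartheta r/\mu$ and $w=w^0$.
- **Step 1.** Submit the subproblem $h_1+\pi_w,\dots,h_m+\pi_w$.
- **Step 2.** If a ray $b$ is returned, set $w\leftarrow w+\beta b$ and go to Step 1.
- **Step 3.** If $(u,\lambda')$ is returned, call $u$ *near* if $\|u-w^0\|\le R$ and *far* otherwise. Put $\bar\gamma=\eta/(\mu R^2)$ or $\bar\gamma=\beta/\|u-w^0\|$, respectively. Give $u$ the weight $\gamma=\min\{\bar\gamma,1/W\}$, reduced if necessary so that the total weight does not exceed $W$. Set $w\leftarrow w+\gamma(u-w)$.
- **Step 4.** If the total weight is less than $W$, go to Step 1. Otherwise return
$$z=\frac1W\Big(\sum\gamma u+\sum\beta b\Big),\qquad\lambda=\frac1W\sum\gamma\lambda'.$$

The use of recession directions is measured by
$$\zeta=\frac1W\Big(\sum_{u\text{ far}}\gamma\|u-w^0\|+\sum_{\text{rays}}\beta\Big).$$

**Proposition 3.2.** *The inner procedure terminates, and:*

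1. *$z=q+d$, where $q\in Q$, $d\in\Omega^\infty$ and $\langle g,d\rangle\ge r\zeta/2$ for all $g\in\mathcal M$;*
2. *$P(z)-\min_\Omega P_\lambda\le\frac{\mu}{128}\|z-w^0\|^2+\eta+\vartheta r\zeta$;*
3. *it submits at most $1+W^2+W\mu R^2/\eta+W\zeta/\beta$ subproblems.*

**Proof.** Write each returned point as $u=q_u+d_u$ with $q_u\in Q$ and $d_u\in\Omega^\infty$. Since $\|q_u-w^0\|\le R/2$, a far point satisfies
$$\|d_u\|\ge\|u-w^0\|/2.\tag{2}$$

Fix $a\in\mathbb R^n$ and $x\in\Omega$. For an update from $w$ to $w^+$, put $A=\frac\mu2(\|a-w\|^2-\|a-w^+\|^2)$. In Step 3 we have $h(u)+\pi_w(u)\le P_{\lambda'}(x)$, and expanding the squares gives
$$\gamma(\pi_a(u)-\pi_w(u))=A+\frac{\mu\gamma^2}2\|u-w\|^2-\frac{\mu\gamma}2\|a-w\|^2.$$
Use $\|u-w\|^2\le2\|u-w^0\|^2+4\|a-w\|^2+4\|a-w^0\|^2$ and $\gamma\le1/W$ to obtain
$$\gamma\big(h(u)+\pi_a(u)-P_{\lambda'}(x)\big)\le A+\frac{2\mu\gamma}W\|a-w^0\|^2+\begin{cases}\gamma\eta,&u\text{ near},\\ \vartheta r\gamma\|u-w^0\|,&u\text{ far}.\end{cases}\tag{3}$$
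In Step 2 we have $h^\infty(b)+\langle\nabla\pi(w),b\rangle\le0$, so
$$\beta\big(h^\infty(b)+\langle\nabla\pi(a),b\rangle\big)\le\mu\beta\langle b,a-w\rangle\le A+\vartheta r\beta.\tag{4}$$

First let $a$ be the minimizer of $\pi$, so that $\pi_a$ is constant. We have $h^\infty(b)\ge r$ and $h(u)\ge\min_Qh+r\|d_u\|$. Sum (3) and (4) over any initial part of the run. The terms $A$ telescope, the total weight is at most $W$, and $\vartheta<1/2$. By (2), the partial sums defining $W\zeta$ are therefore bounded. Every call other than a final one has weight $1/W$, or has weight $\eta/(\mu R^2)$, or adds $\beta$ to $W\zeta$. This proves termination and assertion 3. Averaging the decompositions of the returned points and using (2) gives assertion 1.

Now take $a=z$, sum (3) and (4) over the whole run, and divide by $W$. Since $h$ is a maximum of affine functions and $\pi_z$ is affine, the left side is at least $P(z)-P_\lambda(x)$. The right side is at most $\frac{5\mu}{2W}\|z-w^0\|^2+\eta+\vartheta r\zeta$. This is assertion 2. ∎

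The main algorithm has an integer parameter $K\in[1,N]$. In *case S* we assume $\nu>0$. In *case C* we take $\nu=0$ and assume $K\ge\sqrt N$. For $k<K$ put $\tau_k=2/(k+2)$. For $k\ge K$ put
$$\Delta_K=\frac{3LD^2}K,\qquad\Delta_{k+1}=\Big(1-\frac{\tau_k}2\Big)\Delta_k,\qquad\mu_k=8L\tau_k^2,\qquad\eta_k=\frac{\tau_k\Delta_k}{16},$$
where
$$\begin{aligned}
\text{case S:}\quad&\tau_k=\frac1{4\sqrt\chi}\min\Big\{1,\frac1K\Big(\frac{\Delta_K}{\Delta_k}\Big)^{1/4}\Big\},&&\vartheta_k=2^{-13}\chi^{-2};\\
\text{case C:}\quad&\tau_k=\frac1{8K}\Big(\frac{\Delta_k}\varepsilon\Big)^{1/8},&&\vartheta_k=\min\Big\{\frac18,\frac{\Delta_k}{256\tau_kLD^2}\Big\}.
\end{aligned}$$

**Sliding CondG algorithm.**

- **Step 0.** Set $z^0=x^0$, $\ell_0=0$, $\rho_0=\frac12\|\cdot-x^0\|^2$ and $k=0$.
- **Step 1.** If $k\ge K$ and $\Delta_k\le\varepsilon/2$, **stop** and return whichever of $x^0,x^k$ has the smaller value of $\phi$.
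- **Step 2.** Evaluate at $y^k=(1-\tau_k)x^k+\tau_kz^k$, and form
$$l_i=F_i(y^k)-F_i(x^0)+\langle\nabla F_i(y^k),\cdot-y^k\rangle,\qquad h_i=(1-\tau_k)\ell_k+\tau_kl_i.$$
Set $\rho_{k+1}=(1-\tau_k)\rho_k+\frac{\tau_k}2\|\cdot-y^k\|^2$ in case S, and $\rho_{k+1}=\rho_0$ in case C.
- **Step 3.** If $k<K$, let $(z^{k+1},\lambda)$ be the answer to the subproblem $h_1,\dots,h_m$. Otherwise obtain it from the inner procedure with $\pi=\mu_{k+1}\rho_{k+1}$, $w^0=z^k$, $\eta=\eta_k$ and $\vartheta=\vartheta_k$.
- **Step 4.** Set $\ell_{k+1}=h_\lambda$, $x^{k+1}=(1-\tau_k)x^k+\tau_kz^{k+1}$ and $k\leftarrow k+1$. Go to Step 1.

Since $\tau_0=1$, induction shows that $x^k,y^k,z^k\in\Omega$ and that all $h_i$ have slopes in $\mathcal M$. Thus the algorithm is well defined.

## 4. Convergence analysis

For $k\ge K$, the definitions give
$$\tau_k\le\tfrac14,\qquad4\tau_K^2\le1/K,\qquad\mu_{k+1}\le2\mu_k,\qquad\mu_{k+1}\rho_{k+1}\ge(1-\tau_k)\mu_k\rho_k.\tag{5}$$
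For $k\ge1$ we have $\ell_k\le\phi$. In case S we also have $\mu_k\le\nu/2$ for $k\ge K$. Moreover, averaging the quadratic lower and upper bounds at the points $y^j$ gives a convex combination $\bar F_k$ of the functions $F_i-F_i(x^0)$ such that
$$\ell_k+\nu\rho_k\le\bar F_k\le\ell_k+L\rho_k,\qquad\bar F_k\le\phi.\tag{6}$$

For $k\ge K$ define
$$\psi_k=\ell_k+\mu_k\rho_k,\qquad\psi_k^*=\min_\Omega\psi_k,\qquad\delta_k=\psi_k(z^k)-\psi_k^*,\qquad E_k=\phi(x^k)-\psi_k^*+\delta_k.$$
Let $\zeta_k$ and $\sigma_k=P(z^{k+1})-\psi_{k+1}^*$ refer to the inner procedure of iteration $k$. Note that $0\le\delta_{k+1}\le\sigma_k$. Finally put
$$S_k=\frac{\nu\tau_k^2}8\|z^k-x^k\|^2+\frac{L\tau_k^2}2\|z^{k+1}-z^k\|^2,\qquad B_k=\begin{cases}\chi\mu_{k+1}\rho_{k+1}(z^{k+1}),&\text{case S},\\ \mu_{k+1}D^2/2,&\text{case C}.\end{cases}$$

The first lemma bounds the use of recession directions. In case S it relies on the monotonicity of the objectives themselves along $\Omega^\infty$.

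**Lemma 4.1.** *Every iteration $k\ge K$ satisfies $r\zeta_k\le4(\sigma_k+B_k)$.*

**Proof.** Drop the index $k+1$, and write $z=q+d$ as in Proposition 3.2. Then $A:=\ell(z)-\ell(q)\ge r\zeta_k/2$. From $\psi(z)\le\psi(q)+\sigma_k$ we get $A\le\sigma_k+\mu\rho(q)$. In case C we have $\mu\rho(q)\le B_k$, and the claim follows.

In case S, (6) and $\bar F(q)\le\bar F(z)$ give $\nu\rho(q)\le A+L\rho(z)$. Hence $\mu\rho(q)\le A/2+B_k$, so $A\le2(\sigma_k+B_k)$. ∎

**Lemma 4.2.** *We have $E_k\le\Delta_k$ for all $k\ge K$ up to termination, and every iteration $k\ge K$ satisfies*
$$16\vartheta_kB_k\le\tfrac12S_k+\tfrac14\tau_k\Delta_k,\qquad\sigma_k\le\tfrac34S_k+\tfrac14\tau_k\Delta_k,\tag{7}$$
$$E_{k+1}\le(1-\tau_k)E_k+\tfrac12\tau_k\Delta_k-\tfrac12S_k.\tag{8}$$

**Proof.** Write $\tau=\tau_k$ and $l=\max_il_i$. Smoothness, convexity of $l$, and strong convexity give, for every $k$,
$$\phi(x^{k+1})\le(1-\tau)\Big(\phi(x^k)-\frac{\nu\tau^2}2\|z^k-x^k\|^2\Big)+\tau l(z^{k+1})+\frac{L\tau^2}2\|z^{k+1}-z^k\|^2.\tag{9}$$

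For $k<K$ all points lie in $Q$, the point $z^{k+1}$ minimizes $\ell_{k+1}$, and
$$\min_\Omega\ell_{k+1}=(1-\tau)\ell_k(z^{k+1})+\tau l(z^{k+1}).$$
By (9) and Lemma 2.1, $\phi(x^K)-\min_\Omega\ell_K\le2LD^2/K$. Also $\psi_K^*\ge\min_\Omega\ell_K$ and $\delta_K\le\mu_KD^2/2\le LD^2/K$. Thus $E_K\le\Delta_K$.

Now suppose that $k\ge K$ and $E_k\le\Delta_k$. In case C, the first inequality of (7) follows from $\mu_{k+1}\le\mu_k$ and the choice of $\vartheta_k$.

In case S, (6) gives $\frac\nu2\rho_k(x^k)\le\phi(x^k)-\psi_k(x^k)\le\Delta_k$. Both $\|z^{k+1}-x^k\|^2$ and $\|z^{k+1}-y^k\|^2$ are at most $16S_k/(\nu\tau^2)$. Since $\rho_k(z^{k+1})\le\|z^{k+1}-x^k\|^2+2\rho_k(x^k)$, it follows that
$$\rho_{k+1}(z^{k+1})\le\frac{16S_k}{\nu\tau^2}+\frac{4\Delta_k}\nu,\qquad B_k\le\chi^2(256S_k+64\tau^2\Delta_k).$$
This again gives the first inequality of (7).

Proposition 3.2 and Lemma 4.1 yield $\sigma_k\le S_k/4+\eta_k+4\vartheta_k(\sigma_k+B_k)$. As $\vartheta_k\le1/8$, we get $\sigma_k\le S_k/2+2\eta_k+8\vartheta_kB_k$. This proves the second inequality of (7).

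Comparing $z^k$ and $z^{k+1}$ with the minimizer of $\psi_k$ on $\Omega$ gives
$$\psi_k(z^{k+1})\ge\psi_k^*-\delta_k+\frac{\mu_k}4\|z^{k+1}-z^k\|^2.$$
By (5),
$$\psi_{k+1}^*+\sigma_k\ge(1-\tau)\psi_k(z^{k+1})+\tau l(z^{k+1}).$$
Combine these two inequalities with (9), $\mu_k=8L\tau^2$ and $\tau\le1/4$. The result is $E_{k+1}\le(1-\tau)E_k-2S_k+2\sigma_k$. Now (7) implies (8), and (8) implies $E_{k+1}\le\Delta_{k+1}$. ∎

**Theorem 4.1.** *Assume (A2). The Sliding CondG algorithm returns an $\varepsilon$-solution, at the following cost.*

1. *In case S, it uses $O(\sqrt\chi(K+\log N))$ evaluations and $O_\chi(N+\kappa^2/K^3)$ subproblems.*
2. *In case C, it uses $O(K)$ evaluations and $O(N+\kappa^2N/K^4)$ subproblems.*

*The constants do not depend on $m$ or $n$.*

**Proof.** *Accuracy.* In case S, (6) gives $\psi_k^*\le\phi^*$. In case C we have $\Delta_k\ge\varepsilon/4$ up to termination, and $K^2\ge N$, so
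$$\psi_k^*-\phi^*\le\mu_kD^2/2\le\frac\varepsilon{16}(\Delta_k/\varepsilon)^{1/4}\le\Delta_k.$$
In both cases Lemma 4.2 now gives $|E_k|\le\Delta_k$ and $\phi(x^k)-\phi^*\le2\Delta_k$. The output therefore satisfies $\phi\le\min\{0,\phi^*+\varepsilon\}$, so it is an $\varepsilon$-solution.

*Evaluations.* For $s\ge0$, let *phase $s$* consist of the iterations with $\bar\Delta/2<\Delta_k\le\bar\Delta$, where $\bar\Delta=2^{-s}\Delta_K$. Let $\bar\tau$ be the value of the formula for $\tau_k$ at $\bar\Delta$. Within a phase, $\bar\tau/2\le\tau_k\le2\bar\tau$ and $\sum\tau_k\le2\ln2+1/4<2$. Hence the phase has $O(1/\bar\tau)$ iterations. Only phases with $\bar\Delta>\varepsilon/2$ occur. Summing over them, and adding the first $K$ iterations, gives both evaluation bounds.

*Subproblems.* From now on, sums run over one phase, and in case S constants may depend on $\chi$. By (8),
$$S_k\le2(E_k-E_{k+1})+3\tau_k\Delta_k.$$
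So $\sum S_k=O(\bar\Delta)$. By (7), $\delta_{k+1}\le\sigma_k$ and $\delta_K\le\Delta_K$, the sums $\sum\sigma_k$ and $\sum\delta_k$ are also $O(\bar\Delta)$.

Let $v^k$ be the unconstrained minimizer of $\rho_k$. In case C it equals $x^0$. In case S, (6) gives
$$\frac\nu4\|x^*-v^k\|^2\le\frac\nu2\rho_k(x^*)\le\phi^*-\psi_k^*\le3LD^2.$$
Thus $\|v^k-x^0\|=O(D)$ in both cases. Write $z^k=q+d$ with $q\in Q$ and $d\in\Omega^\infty$. Since $\ell_k(z^k)\ge\ell_k(q)$, we have
$$\mu_k\|z^k-v^k\|^2\le\mu_k\|q-v^k\|^2+2\delta_k.$$
The radius $R$ in iteration $k$ therefore satisfies $\mu_{k+1}R^2=O(L\tau_k^2D^2+\delta_k)$. By Proposition 3.2 and Lemma 4.1, the number of subproblems in the phase is
$$O\Big(\frac1{\bar\tau}+\frac{LD^2}{\bar\Delta}+\frac{L\bar\tau^2}{r^2}\sum\frac{\sigma_k+B_k}{\vartheta_k}\Big).\tag{10}$$
The first two terms add up to $O(N)$ over all phases.

In case S, (7) gives $\sum B_k=O(\bar\Delta)$. The last term of (10) is then
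$$O(L\bar\tau^2\bar\Delta/r^2)=O(2^{-s/2}\kappa^2/K^3).$$
In case C we have $\bar\Delta=O(\bar\tau LD^2)$. Hence $\sum(\sigma_k+B_k)=O(\bar\tau LD^2)$ and $1/\vartheta_k=O(\bar\tau LD^2/\bar\Delta)$. The last term of (10) is then
$$O(\kappa^2\bar\tau^4LD^2/\bar\Delta)=O\big(\kappa^2NK^{-4}(\varepsilon/\bar\Delta)^{1/2}\big).$$
In each case these bounds form a geometric series over the phases, and the theorem follows. ∎

**Remark 4.1.** If $r\ge\varepsilon/D$, then $\kappa\le N$. Case C with $K=\lceil\sqrt N\rceil$ then recovers the bounds $G=O(\sqrt N)$ and $T=O(N)$ of the compact setting.

## 5. Worst-case examples

In this section all objectives equal one function $f$, so that $\omega=f-\min_\Omega f$. Rescaling $x$ and $f$ produces any prescribed $L$ and $D$, and preserves $\chi$, $\kappa$ and $\omega/(LD^2)$.

**Example 5.1.** Fix integers $K,M\ge1$, and put $\gamma=1/(64K^2)$ and $\varrho=\gamma/(5\sqrt M)$. Let $\mathbb E$ have the orthonormal basis $a_0,a_j,b_{ji}$, where $j\in\langle4K\rangle$ and $i\in\langle M\rangle$. Denote the coordinates by $s,\alpha_j,\beta_{ji}$. *Block $j$* is the span of $a_j,b_{j1},\dots,b_{jM}$. Define
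$$u_j=a_j-\frac1{\sqrt M}\sum_ib_{ji}+j\gamma a_0,\qquad d_{ji}=b_{ji}+\varrho a_0,$$
$$Q=\operatorname{conv}\{u_j\},\qquad\Omega=Q+\operatorname{cone}\{a_0,d_{ji}\},\qquad x^0=u_1,$$
$$f=s+\frac{s^2}2+\frac12\sum_j\Big[\alpha_j^2+\sum_i\Big(\beta_{ji}+\frac{\alpha_j}{\sqrt M}\Big)^2\Big].$$

The Hessian $H$ of $f$ preserves each block, and its eigenvalues are $1$ and $(3\pm\sqrt5)/2$. We may take $L=3$, $\chi=9$ and $D=3$.

On $\Omega$ we have $s\ge0$ and $\beta_{ji}+\alpha_j/\sqrt M\ge0$. Hence $\langle\nabla f,a_0\rangle\ge1$ and $\langle\nabla f,d_{ji}\rangle\ge\varrho$. By the triangle inequality, (A2) holds for every $r\le\varrho/2$, that is, whenever
$$\kappa\ge5760K^2\sqrt M.\tag{11}$$

At the average of the $u_j$ we have $f\le1/(4K)$. Every feasible point has $\sum_j\alpha_j=1$. Therefore
$$x\in\Omega,\quad\alpha_j=0\text{ for all }j>K\quad\Longrightarrow\quad\omega(x)\ge\frac1{2K}-\frac1{4K}=\frac{LD^2}{108K}.\tag{12}$$

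We shall use the feasible points
$$w_{ji}=u_j+\frac1{\sqrt M}\sum_ld_{jl}+\sqrt M\,d_{ji}=(a_j+\sqrt M\,b_{ji})+\big(j+\tfrac25\big)\gamma a_0.\tag{13}$$
The vector $a_j+\sqrt M\,b_{ji}$ is orthogonal to $a_0$, to $u_j$, to the other blocks, and to every $d_{jl}$ with $l\ne i$. So, as long as one generator of block $j$ is unknown, $w_{ji}$ is a cheaper substitute for all later vertices. Passing a block will cost either one evaluation or $M$ subproblems.

**Theorem 5.1.** *Let $G,T,p\ge1$ and $\kappa\ge6\cdot10^4\sqrt{G^3(T+G)}$. Consider a deterministic method that uses at most $G$ evaluations and $T$ subproblems, each with at most $p$ affine functions. There is a problem satisfying (A2), in dimension $O(G+pT)$, with $\Omega$ polyhedral, $f$ quadratic and $\chi=9$, on which the output $\hat x$ is infeasible or satisfies*
$$\omega(\hat x)\ge\frac{LD^2}{324\,G}.$$

**Proof.** Take Example 5.1 with $K=3G$ and $M=\lceil T/G\rceil$, so that (11) holds. For a linear isometry $U:\mathbb E\to\mathbb R^n$, consider the region $U\Omega$ and the objective
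$$f(U^\top x)+\tfrac12\|x-UU^\top x\|^2.$$

We fix $U$ only on a subspace $V$ that grows during the run. New directions are mapped orthogonally to all points and slopes submitted so far. This is possible when $n\geq\dim\mathbb E+G+pT+1$. For the final $U$, every submitted vector $c$ then has $U^\top c$ in the space $V$ current at its submission. We treat the output as a last submitted vector. It thus suffices to work in $\mathbb E$, with all queries in $V$, and to enlarge $V$ so that it contains the answers. A repeated query receives its earlier answer.

For $0\le i\le M$, put
$$V_{j,i}=\operatorname{span}\{a_0,\text{ blocks }1,\dots,j-1,\ u_j,\ d_{j1},\dots,d_{ji}\}.$$
We start with $V=V_{1,0}$, and always replace $V_{j,M}$ by the larger space $V_{j+1,0}$. Suppose that $V=V_{j,i}$ with $i<M$.

An evaluation at $x\in V$ returns the gradient $a_0+Hx\in V_{j+1,0}$. We move to that space.

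For a subproblem, let $\Pi$ be the orthogonal projection onto $V$, and put
$$\Omega'=\operatorname{conv}\{u_1,\dots,u_j\}+\operatorname{cone}\big(\{a_0,d_{j1},\dots,d_{j,i+1}\}\cup\{d_{j'l}:j'<j\}\big)\subset\Omega\cap V_{j,i+1}.$$
We claim that $\Pi\Omega=\Pi\Omega'$. All $d_{jl}$ with $l>i$ have the same projection, and the generators of later blocks project to $\varrho a_0$. In particular, by (13),
$$\big(j+\tfrac25\big)\gamma a_0=\Pi w_{jM}\in\Pi\Omega'.$$
For $j'>j$, the point $\Pi u_{j'}=j'\gamma a_0$ is obtained from this one by adding a positive multiple of $a_0$. This proves the claim.

The submitted affine functions depend on $u$ only through $\Pi u$. Hence the subproblem has the same value over $\Omega'$ as over $\Omega$. It can be answered by a point or a ray of $\Omega'$, and we move to $V_{j,i+1}$. A multiplier can be chosen in $\mathbb E$, independently of how $U$ is extended later.

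At the end $j\le1+G+T/M\le K$, and (12) applies. ∎

Random queries correlate slightly with all hidden directions. Additional rays make these correlations useless.

**Theorem 5.2.** *Let $\kappa\ge6\cdot10^4\sqrt{G^3(pT+G)}$. For every randomized method with the budgets of Theorem 5.1, there are a problem of the same kind, in sufficiently high dimension, and a fixed oracle, for which the conclusion about $\hat x$ holds with probability at least $0.99$.*

**Proof.** Take $K=3G$ and $M=\lceil pT/G\rceil$. For each of the three eigenvalues $\Lambda$ of $H$, append to $\mathbb E$ an auxiliary block $\mathbb R^{n_0}$, and add $\frac\Lambda2\|\cdot\|^2$ on that block to $f$. For each auxiliary coordinate vector $b$, add the generator $b+\varrho a_0$ to the cone. The constants, (11) and (12) are unchanged.

Let $\Omega_j$ be generated by the vertices $u_1,\dots,u_j$, by $a_0$, and by the generators of the auxiliary blocks and of blocks $1,\dots,j$. The oracle selects the least $j$ for which the subproblem has the same value on $\Omega_j$ and $\Omega$. It answers from $\Omega_j$ using at most $p$ cone generators. This is possible by Carathéodory's theorem in $\mathbb R^p$.

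Rotate the problem by a uniformly random orthogonal map $U$, and put $t=G+pT+1$. Conditional on its values on a subspace, $U$ is uniform between the orthogonal complements. We may therefore sample it during the run. In unrotated coordinates, each submitted vector then lies in the span of $x^0$, the earlier queries and answers, and one new standard Gaussian vector. Call these Gaussian vectors $\xi_1,\dots,\xi_t$. Let $\Xi$ be the span of their projections onto the three eigenspaces of the Hessian. The Hessian preserves $\Xi$.

Write $\xi_{\mathbb E}$ for the component of $\xi$ in $\mathbb E$. For large $n_0$, the following event has probability at least $0.99$:
$$\text{every }\xi\in\Xi\text{ has more than }pT\text{ auxiliary coordinates that are at most }-\|\xi_{\mathbb E}\|.\tag{14}$$
To see this, let $c_\Lambda\in\mathbb R^t$ hold the coefficients of $\xi$ for the eigenvalue $\Lambda$. Then $\|\xi_{\mathbb E}\|\le B\max_\Lambda\|c_\Lambda\|_1$, where $B=3\max_l\|(\xi_l)_{\mathbb E}\|$. The coordinates of $\xi$ in the auxiliary block of $\Lambda$ are $\langle c_\Lambda,g\rangle$, where $g$ ranges over $n_0$ independent standard Gaussian vectors in $\mathbb R^t$, independent of $B$. As $n_0\to\infty$, with probability tending to one, each auxiliary block has in every orthant more than $pT$ such vectors with all entries at least $B$ in absolute value. Choosing $\Lambda$ with the largest $\|c_\Lambda\|_1$, and the orthant opposite to $c_\Lambda$, gives (14).

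Assume (14). At *stage $j$*, let $V$ be spanned by $\Xi$ together with
$$a_0,\quad\text{blocks }1,\dots,j-1,\quad u_j,\quad\text{and the generators used so far}.\tag{15}$$
Start at stage $1$. Advance after each evaluation, and whenever all generators of block $j$ have been used. An evaluation at a point of $V$ returns a vector in the space of the next stage.

We claim that subproblems at stage $j$ are answered from $\Omega_j$. It suffices to show that $\Omega$ and $\Omega_j$ have the same projection onto $V$, or equivalently that each $c\in V$ has the same infimum on both sets. We may assume that the infimum on $\Omega_j$ is finite. Then $c_0:=\langle c,a_0\rangle\ge0$. Write $c=c'+\xi$, with $c'$ in the span of (15) and $\xi\in\Xi$.

Each unused auxiliary generator gives $\langle\xi,b\rangle\ge-\varrho c_0$. By (14), $\|\xi_{\mathbb E}\|\le\varrho c_0$. Hence $c$ is nonnegative on the generators of later blocks. For an unused $d_{ji}$ and any $j'>j$, (13) gives
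$$\langle c,u_{j'}-w_{ji}\rangle\ge\big(3\sqrt M-\sqrt2-\sqrt{M+1}\big)\varrho c_0\ge0.$$
Since $w_{ji}\in\Omega_j$, the claim follows.

By induction, all submitted vectors lie in the current $V$, and the last stage is at most $1+G+pT/M\le K$. Decompose the output as $x'+\xi$ in the same way. If it is feasible, its auxiliary coordinates are nonnegative, so (14) forces $\xi_{\mathbb E}=0$. Thus (12) applies. Averaging over $U$ yields one fixed rotation with the required probability. ∎

**Remark 5.1.** Given any budgets $G,T,p$, these theorems provide a problem satisfying (A1) on which the error is at least $LD^2/(324G)$. By Proposition 3.1, whose bound does not involve $r$, CondG attains $2LD^2/(G+2)$ with only $G$ subproblems.

Two classical compact examples supply the remaining lower bounds. They satisfy (A2) for every $r$. For deterministic methods we embed them by an isometry, as in the proof of Theorem 5.1.

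**Example 5.2** (cf. [7, 8]). Let $f=\frac12\|x\|^2$ on the convex hull of orthonormal vectors $a_1,\dots,a_{2T+2}$, with $x^0=a_1$. An evaluation does not enlarge $V=\operatorname{span}\{a_1,\dots,a_j\}$, and a subproblem can be answered using $a_1,\dots,a_{j+1}$. After $T$ subproblems, the error of a feasible output is at least $1/(4T+4)=LD^2/(8T+8)$.

**Example 5.3** (cf. [10, 11]). Let $H$ be the tridiagonal matrix of order $G+1$ with diagonal $(5,\dots,5,4)$ and off-diagonal entries $-2$. Its spectrum lies in $[1,9]$. Let $f=\frac12\langle x,Hx\rangle-2x_1$, whose minimizer is $x_j^*=2^{-j}$. Take $x^0=0$, and let the region be the unit ball of the ambient space, so that subproblems reveal nothing about the embedding. Each evaluation reveals one coordinate. After $G$ evaluations the error is at least $4^{-G}/8$, with $L=9$ and $D=2$.

Let $G^*$ be the least number of evaluations with which a deterministic method, using at most $T$ subproblems with $p=m$, finds an $\varepsilon$-solution of every problem with parameters $L,\chi,D,r$, in every dimension.

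**Theorem 5.3.** *Fix $\chi\ge9$. There are $c,C>0$, depending only on $\chi$, such that for all $m\ge1$, $r>0$, $N\ge C$ and $T\ge CN$,*
$$c\,\Gamma\le G^*\le C\,\Gamma,\qquad\text{where}\quad\Gamma=\log N+\min\Big\{N,\Big(\frac{\kappa^2}T\Big)^{1/3}\Big\}.$$
*If $T<N/8-1$, no number of evaluations suffices.*

**Proof.** Suppose that $G\geq1$ evaluations suffice and that $T\ge N$. By Theorem 5.1, either $G\ge N/324$ or $\kappa<6\cdot10^4\sqrt{2G^3T}$. Example 5.3 shows that $G$ is also at least a constant multiple of $\log N$ for large $N$. Together these give the lower bound.

For the upper bound, let $C_1(N+\kappa^2/K^3)$ be the subproblem bound in case S of Theorem 4.1. Take $C\ge2\max\{C_1,1\}$ and $K=\lceil(2C_1\kappa^2/T)^{1/3}\rceil$. If $K\le N$, the Sliding CondG algorithm uses at most $T$ subproblems and $O_\chi(K+\log N)$ evaluations. If $K>N$, CondG uses at most $2N$ of each, by Proposition 3.1. The last assertion is Example 5.2. ∎
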